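# Stochastic Gradient Iterates of a Linear Model Return to the Exact Minimizer: A Sharp Learning Rate Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant learning rate $\gamma$, a stochastic gradient method is usually only guaranteed to revisit a neighborhood of the minimizer. For their doubly distributed algorithm SODDA with $B$ inner steps, Fang and Klabjan bound $\liminf_t F(\omega^t)-F(\omega^*)$ by $O(B^3\gamma)$ almost surely. We study how far this bound can be improved. Consider a linear model with square, logistic or squared hinge loss, trained with one observation per iteration and $B=1$. We prove that the limit inferior is exactly zero whenever $\gamma L\le 1/2$, where $L$ is the smoothness constant. This holds for every dataset with a unique minimizer, in every dimension, and for any number of sampled gradient coordinates. For least squares the result extends to the inner loop when $B\gamma L\le1/2$. The constant $1/2$ is optimal. With minibatches, a positive floor can occur at arbitrarily small learning rates, and its worst-case order is $B^2\gamma^2$.

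**Keywords.** optimization, constant learning rate, linear models, Kaczmarz method, iterated function systems

## 1 Introduction

Constant learning rates are common in large-scale learning because they make fast initial progress. Their price is that the iterates keep fluctuating. Almost sure guarantees therefore assert that the loss comes back to some level infinitely often. We call the best such level, $\liminf_t F(\omega^t)-F(\omega^*)$, the *floor*.

Fang and Klabjan (2018) give a guarantee of this kind for SODDA, a method for linear models whose observations and features are both distributed. Each iteration samples observations and gradient coordinates, and then takes $B$ local steps on each of $PQ$ processors. For a $\xi$-strongly convex objective in dimension $d$, their Theorems 3 and 7 state that if $BL\gamma QP\le1$, then

$$\liminf_{t\to\infty}F(\omega^t)-F(\omega^*)\le \frac{CdB^3\gamma}{2\xi}\qquad\text{a.s.}\tag{1}$$

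Under Gaussian gradient noise the floor would be zero. On a finite dataset, however, each iteration applies one of finitely many maps. The iterates can then accumulate on a fractal that misses $\omega^*$. For general finite sums, this can be arranged at arbitrarily small learning rates (Section 5.1).

In this paper, we show that linear models trained on single observations behave differently. Below a universal threshold on the learning rate, the right-hand side of (1) can be replaced by zero. We make the following four contributions.

- We prove that the floor is zero when one observation is sampled per iteration and $B\gamma L\le1/2$. This covers all smooth strictly convex losses and the squared hinge loss when $B=1$, and least squares for every $B$. On two or more processors, the learning rate condition in (1) already implies ours.
- We show that $1/2$ cannot be increased, for any $B$.
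- We deduce that randomized Kaczmarz with relaxation at most $1/2$ has the least squares solution as a cluster point, on every system of full column rank.
- For arbitrary minibatches, we lower the order in (1) to $B^2\gamma^2$ and construct a two-dimensional linear model that attains it.

Like (1), these results concern subsequences of the iterates. They do not bound the waiting times.

Section 2 reviews related work and Section 3 states the algorithm. Section 4 presents the theorems, and Section 5 examines their hypotheses through examples. The proofs are in the appendix.

## 2 Related Work

***Neighborhood bounds:*** Almost sure bounds of order $\gamma$ appear in Nedić and Bertsekas (2001), and in Mokhtari et al. (2016) for sampled coordinates and observations. For randomized Kaczmarz on inconsistent systems, Needell (2010) and Zouzias and Freris (2013) bound the mean square error by a positive "convergence horizon." Bergou et al. (2025) ask where the limit points lie and optimize balls of this kind. Such bounds do not show that any particular point is a limit point. Censor et al. (1983) recover a least squares solution from the cyclic method, but only as the relaxation tends to zero.

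***Iterated function systems:*** Dieuleveut et al. (2020) analyze constant-rate stochastic gradient descent (SGD) as a Markov chain. Shirokoff and Zaleski (2024) describe its invariant measures for separable objectives, and show that they can miss the global minimizer of a nonconvex function. Leśniak (2013) identifies the limit sets of random nonexpansive iterations, including Kaczmarz's, as invariant sets. Our Lemma 2 is a version of that observation.

For two quadratics on the line, the threshold $1/2$ is the classical transition of a Bernoulli convolution from an interval to a Cantor set. Locating a point in an attractor through a bounded backward orbit is also classical (Rényi, 1957; Hutchinson, 1981). To our knowledge, it was not known that the same threshold holds for all data in all dimensions, where no single step is a contraction.

***Well-chosen orders:*** Cyclic orders give errors of order $\gamma^2$ (Luo, 1991; Mishchenko et al., 2020), and our Theorem 3 adapts that argument. Rajput et al. (2022) show that suitable permutations converge exponentially fast in one dimension. They and Cha et al. (2023) also prove lower bounds for arbitrary permutations, in which each component is used once per epoch. Our Theorem 4 concerns a linear model and holds for every sequence of minibatches.

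## 3 Algorithm

Given nonzero rows $x_1,\dots,x_N$ and differentiable losses $f_i:\mathbb R\to\mathbb R$, the problem is

$$\min_{\omega\in\mathbb R^d}F(\omega):=\frac1N\sum_{i=1}^N f_i(x_i\omega).$$

Write $g_i(\omega)=f_i'(x_i\omega)x_i^T$. The observations are split into $P$ partitions and the features into $Q$ partitions. Each feature partition consists of $P$ sub-blocks of size $d/(PQ)$. A subscript $k$ denotes restriction to sub-block $k$, and $I_{\mathcal C}$ is the projection onto a set $\mathcal C$ of coordinates.

**Algorithm 1** (one iteration of SODDA; Fang and Klabjan, 2018).

1. Draw a set $\mathcal C$ of $c\ge1$ coordinates and a set $\mathcal D$ of $m\ge1$ observations. Put $\mu=\frac1m\sum_{j\in\mathcal D}I_{\mathcal C}\,g_j(\omega^t)$.
2. In each feature partition, draw a matching of the sub-blocks to the observation partitions.
3. On each sub-block $k$, start from $\Delta_k^0=0$. For $l=0,\dots,B-1$, draw $j$ from the matched partition and put
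$$\Delta_k^{l+1}=\Delta_k^l-\gamma\Big[\big(f_j'(x_{jk}(\omega^t_k+\Delta_k^l))-f_j'(x_{jk}\omega^t_k)\big)x_{jk}^T+\mu_k\Big].$$
4. Set $\omega^{t+1}=\omega^t+\Delta^B$.

All draws are uniform and independent. For $B=1$ the update is $\omega^{t+1}=\omega^t-\gamma\mu$, which is plain SGD if also $m=1$ and $c=d$.

We keep $c$ and $m$ constant and use exact inner products in step 1. Theorem 7 of Fang and Klabjan allows $O(\gamma^2)$ terms of these inner products to be dropped, which means none once $\gamma$ is small.

## 4 Analysis

Let $\Lambda$ be the random set of cluster points of $(\omega^t)$. The starting point is arbitrary unless it is specified.

**Assumption 1:**
- Each $g_i$ is $L$-Lipschitz, and $F$ has a unique minimizer $\omega^*$.

**Assumption 2:**
- Each $f_i$ is convex, and $f_i'$ takes no nonzero value twice.

Assumption 2 holds for strictly convex losses, such as the square and logistic losses, and for the squared hinge loss. We do not assume that the gradients or the iterates are bounded.

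**Theorem 1.** *Let Assumptions 1 and 2 hold, let $m=1$, and let $0<B\gamma L\le1/2$. Suppose that either*

*(a) $B=1$, or*

*(b) the losses are quadratic and $c$ is a multiple of $d/(PQ)$, for instance $c=d$.*

*Then almost surely $\omega^*\in\Lambda$, so that*
$$\liminf_{t\to\infty}F(\omega^t)-F(\omega^*)=0.$$
*On a single event of probability one, $\Lambda$ contains the minimizer of every reweighted objective $F_\lambda(\omega)=\sum_i\lambda_if_i(x_i\omega)$, with all $\lambda_i>0$, that has a unique minimizer.*

**Proof.** See Appendix C. ∎

The proof runs the algorithm backward from $\omega^*$. For least squares, a forward step moves at most halfway toward a hyperplane. A backward step therefore moves away from that hyperplane by at most the current distance to it. If we always step away from the *nearest* hyperplane, we never cross any of them, and the backward orbit stays in its cell. This is why neither the dimension nor the conditioning enters.

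A bounded backward orbit is not enough, because its steps might contract only some directions. We show that they contract all directions when the hyperplanes form a simplex. Each simplex then lets us remove the subspace spanned by its normals, and we induct on the dimension. Losses with no minimizer, such as the logistic loss, are given artificial hyperplanes.

**Corollary 1.** *Let the system $x_i\omega=y_i$, $1\le i\le N$, have full column rank. Consider*
$$\omega^{t+1}=\omega^t-\alpha\,\frac{x_i\omega^t-y_i}{\|x_i\|^2}\,x_i^T,\qquad 0<\alpha\le\tfrac12,$$
*with $i$ drawn independently from any fixed positive probabilities. Almost surely, $\Lambda$ contains the least squares solution and every bounded open cell cut out by the hyperplanes $x_i\omega=y_i$.*

**Proof.** See Appendix C. ∎

The cells do not shrink with $\alpha$, so the limit inferior in (1) cannot be replaced by a limit superior. The next theorem shows that the threshold is exact.

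**Theorem 2.** *For every $B\ge1$ and $\alpha\in(1/2,1]$ there is a least squares problem satisfying Assumptions 1 and 2, with $m=1$, $c=d$, $\omega^0=0$ and $B\gamma L=\alpha$, whose floor is almost surely positive.*

**Proof.** See Appendix D. ∎

### 4.1 Analyses with Minibatches

We now allow any $m$, $c$ and $B$. As in Fang and Klabjan, the individual losses may be nonconvex. Put $\sigma=\max_i\|g_i(\omega^*)\|$.

**Assumption 3:**
- $F$ is $\xi$-strongly convex.

**Theorem 3.** *If Assumptions 1 and 3 hold and $0<B\gamma\le c\xi/(8Nd^2L^2)$, then*
$$\liminf_{t\to\infty}F(\omega^t)-F(\omega^*)\le\frac{8N^2d^4L^3\sigma^2}{c^2\xi^2}\,B^2\gamma^2\qquad\text{a.s.}$$

**Proof.** See Appendix E. ∎

We have not optimized the dependence on $N$ and $d$. The order in $B\gamma$ is optimal, even for strongly convex losses.

**Theorem 4.** *Let $N=6$, $m=5$, $c=d=2$ and $PQ=2$. For all $B$ and $\gamma$ with $0<B\gamma\le10^{-3}$, there is a problem satisfying Assumptions 1–3 with $L=8$, $\xi=2/3$ and $\sigma\le2$ such that, from $\omega^0=0$, for every outcome of the draws and every $t$,*
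$$F(\omega^t)-F(\omega^*)\ge\frac13\Big(\frac{B\gamma}{6800}\Big)^2\qquad\text{and}\qquad\|\omega^t-\omega^*\|\le3.$$

**Proof.** See Appendix F. ∎

The data in Theorem 4 depend on $B\gamma$, but the problem constants do not. The iterates are uniformly bounded, so the example also meets the boundedness assumptions in Theorem 7 of Fang and Klabjan.

## 5 Examples

Two exact examples show the role of the remaining hypotheses of Theorem 1.

### 5.1 A Finite Sum That Is Not a Linear Model

Run SGD from $0$ on the components $\frac12\|\omega-e_i\|^2$ in $\mathbb R^N$, with $\gamma\le1$. The iterates are nonnegative, and the coordinate sampled last is at least $\gamma$. Every coordinate of $\omega^*$ equals $1/N$. Hence $\omega^*\notin\Lambda$ whenever $\gamma>1/N$, and general finite sums admit no universal threshold.

### 5.2 A Loss with a Linear Piece

Take $d=B=m=1$ and $\gamma=1/2$. Let $T_+$ be the continuous map that equals $\omega+2$ on $[-\frac32,-\frac12]$ and has slope $\frac12$ elsewhere. Let $T_-(\omega)=-T_+(-\omega)$. These are the gradient steps of convex losses with $f_\pm'(\omega)=2(\omega-T_\pm\omega)$ and $L=1$. Both preserve the set
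$$[-\tfrac72,-\tfrac32]\cup[-\tfrac12,\tfrac12]\cup[\tfrac32,\tfrac72],$$
which contains $0$. Three copies of $f_+$ and two of $f_-$ give a strongly convex $F$ whose minimizer $5/6$ lies outside this set. Thus convexity alone cannot replace Assumption 2 in Theorem 1.

### 5.3 Key Findings

Over all minibatch sizes, the best order in (1) is $B^2\gamma^2$. With single observations, in the cases of Theorem 1, the floor vanishes on all data up to the sharp threshold $B\gamma L=1/2$. We leave open whether there is a universal threshold for $m=2$, or for $m=1$ with non-quadratic losses and $B>1$.

## 6 Appendix

### A. Problem Set-up and Notation

Put $\eta=B\gamma$. Assumption 1 says that $f_i'$ is $L/\|x_i\|^2$-Lipschitz.

**Lemma 1.** *If $\eta L\le1$, then*
$$\omega^{t+1}=\omega^t-\gamma G\mu=\omega^t-\eta(I-R)\mu,$$
*where $G$ and $R$ are block diagonal with respect to the sub-blocks and $\|R\|\le\eta L$.*

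**Proof.** Step 3 reads $\Delta^{l+1}=(I-\gamma H_l)\Delta^l-\gamma\mu$. Here $H_l$ has diagonal blocks $\kappa\,x_{jk}^Tx_{jk}$, with $\kappa$ a difference quotient of $f_j'$, so $\|H_l\|\le L$. Thus
$$G=\sum_{l=1}^{B}(I-\gamma H_{B-1})\cdots(I-\gamma H_l),\tag{2}$$
where the term $l=B$ is $I$. It follows that
$$\|G-BI\|\le\sum_{l=0}^{B-1}\big((1+\gamma L)^l-1\big)\le\sum_{l=0}^{B-1}2l\gamma L\le B\eta L.\qquad∎$$

Let $\zeta_t$ collect the draws of iteration $t$. The $\zeta_t$ are i.i.d. on a finite set, and each value has positive probability. We have $\omega^{t+1}=\mathcal T_{\zeta_t}(\omega^t)$ for continuous maps $\mathcal T_\zeta$. A set is *invariant* under a family of maps if each of them sends it into itself.

**Lemma 2.** *If $\liminf_t\|\omega^t\|<\infty$ almost surely, then almost surely $\Lambda$ is nonempty, closed and invariant under all $\mathcal T_\zeta$.*

**Proof.** Only invariance needs proof. Fix $\zeta$ and an open ball $U$ with rational center and radius. By the conditional Borel–Cantelli lemma, almost surely, if $\omega^t\in U$ infinitely often, then $\zeta_t=\zeta$ at infinitely many of those times. This holds for all pairs $(U,\zeta)$ at once. Hence every $w\in\Lambda$ is the limit of a subsequence along which $\zeta_t=\zeta$, and continuity gives $\mathcal T_\zeta(w)\in\Lambda$. ∎

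### B. Invariant Sets of Rank-One Steps

Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it is nondecreasing, $\frac12$-Lipschitz, and takes no nonzero value twice. Given finitely many admissible functions $\psi_i$ and vectors $a_i$ in a Euclidean space $X$, put
$$T_i(w)=w-\psi_i(\langle a_i,w\rangle)\,a_i.$$

**Proposition 1.** *Suppose that $\|a_i\|\le1$ for all $i$, and that $\sum_i\lambda_i\psi_i(0)a_i=0$ with all $\lambda_i>0$. Then every nonempty closed set $S$ invariant under the $T_i$ contains a point $w$ with $\psi_i(\langle a_i,w\rangle)=\psi_i(0)$ for all $i$.*

We first record two facts about $T_i$ when $\|a_i\|=1$.

*Differences.* Let $h=w-z$ and $h'=T_iw-T_iz$. Then $h'=h-\vartheta\langle a_i,h\rangle a_i$ for some $\vartheta\in[0,\frac12]$. Therefore
$$\|h\|^2-\|h'\|^2\ge|\langle a_i,h\rangle|\,\|h-h'\|,\qquad \|h'-\bar h\|\le\|h-\bar h\|\ \text{ for all }\bar h\perp a_i.\tag{3}$$
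In particular, $T_i$ is nonexpansive.

*Inverses.* The function $y\mapsto y-\psi_i(\langle a_i,z\rangle+y)$ is an increasing bijection of $\mathbb R$, and its zero gives $T_i^{-1}z=z+ya_i$. If $p=\psi_i(\langle a_i,z\rangle)>0$, this function is negative at $0$ and nonnegative at $2p$. In that case
$$0<y\le2\psi_i(\langle a_i,z\rangle).\tag{4}$$

The core of the argument is the case of a simplex.

**Lemma 3.** *Let the $a_i$ be unit vectors spanning $X$, with every proper subfamily linearly independent. Suppose that $\sum_i\nu_ia_i=0$ with all $\nu_i>0$, and that $\psi_i(0)>0$ for all $i$. Then every nonempty closed invariant set $S$ contains $0$.*

**Proof.** Suppose that $0\notin S$. Normalize $\sum_i\nu_i=1$ and put $M=2\max_i\psi_i(0)$.

Call $i$ *real* if $\psi_i$ has a zero, and let $-b_i<0$ be its largest zero. Otherwise call $i$ *artificial*. In that case $\psi_i>0$ everywhere, and we put $b_i=2M/\nu_i$. Define
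$$\delta_i(z)=\langle a_i,z\rangle+b_i,\qquad \Sigma=\{z:\delta_i(z)\ge0\text{ for all }i\},\qquad r=\sum_i\nu_ib_i.$$
Since $\sum_i\nu_i\delta_i\equiv r$, the simplex $\Sigma$ is compact, and it contains $0$. There is a point $q$ with $\delta_i(q)=r$ for all $i$: by independence we can solve all but one of these equations, and the last one follows.

Put $\tilde\delta_i=\delta_i$ for real $i$ and $\tilde\delta_i=\max\{\delta_i,M\}$ for artificial $i$. Let
$$\Omega=\{z:\delta_i(z)>0\text{ for all real }i\}.$$
For every $z\in\Omega$ and every $i$,
$$T_i^{-1}z=z+ya_i\quad\text{with}\quad0<y\le\tilde\delta_i(z).\tag{5}$$
For real $i$, this follows from (4) and $0<\psi_i(\langle a_i,z\rangle)\le\delta_i(z)/2$. For artificial $i$, (4) gives $y\le M+\max\{\langle a_i,z\rangle,0\}$, and $b_i\ge M$.

Start from $z_0=0\in\Omega$. Let $i_n$ minimize $\tilde\delta_i(z_n)$, call the minimum $\rho_n$, and put
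$$z_{n+1}=T_{i_n}^{-1}z_n=z_n+y_na_{i_n}.$$

**Claim 1.** *The sequence $(z_n)$ stays in $\Omega$ and is bounded.*

*Proof.* Let $z_n\in\Omega$, so that $0<y_n\le\rho_n$ by (5). For real $j$,
$$\delta_j(z_{n+1})=\delta_j(z_n)+y_n\langle a_j,a_{i_n}\rangle\ge0,$$
and equality requires $a_j=-a_{i_n}$.

Suppose that equality holds. These two vectors are dependent, so they form the whole family. We may take $X=\mathbb R$, $a_j=1$ and $z_{n+1}=-b_j$. The map $T_{i_n}$ increases each nonpositive point by at least $\psi_{i_n}(0)$, so $S$ contains a positive point. The iterates of that point under $T_j$ decrease to $-b_j$. Hence $z_{n+1}\in S$, and invariance gives $z_0\in S$, a contradiction. Therefore $z_{n+1}\in\Omega$.

If all indices are real, then $\Omega\subset\Sigma$ and the sequence is bounded. Otherwise $r\ge2M$, and there are two cases.

- If $\rho_n>M$, then $\delta_i(z_n)\ge\rho_n\ge y_n$ for all $i$. So $z_{n+1}\in\Sigma$.
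- If $\rho_n\le M$, then $\delta_{i_n}(z_{n+1})\le2M\le r$. This says that $\langle a_{i_n},z_{n+1}-q\rangle\le0$, so $\|z_{n+1}-q\|\le\|z_n-q\|$.

Thus the sequence stays in any ball centered at $q$ that contains $\Sigma$. ∎

**Claim 2.** *Every index occurs infinitely often in $(i_n)$.*

*Proof.* Suppose that the set $J$ of indices occurring infinitely often is a proper subset. The vectors $(a_j)_{j\in J}$ are independent, the $y_n$ are positive, and $(z_n)$ is bounded. Hence $\sum_ny_n<\infty$, and $z_n$ converges to some $\bar z$.

Since $y_n=\psi_{i_n}(\langle a_{i_n},z_{n+1}\rangle)\to0$, every $T_j$ with $j\in J$ fixes $\bar z$. Nonexpansiveness then gives $\|z_n-\bar z\|\le\|z_{n+1}-\bar z\|$ for large $n$. So $z_n=\bar z$ for large $n$, which contradicts $y_n>0$. ∎

We now construct a backward orbit in $S$ with the same indices. Fix $w\in S$. For $\ell>n$, the point $T_{i_n}\cdots T_{i_{\ell-1}}w$ lies in $S$, within distance $\|w-z_\ell\|$ of $z_n$. Letting $\ell\to\infty$ along a diagonal subsequence gives points $w_n\in S$ such that $w_n=T_{i_n}w_{n+1}$ and $h_n=w_n-z_n$ is bounded. By (3), the numbers $\varepsilon_n=\|h_{n+1}\|^2-\|h_n\|^2$ are nonnegative and summable.

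**Claim 3.** *The sequence $(h_n)$ converges.*

*Proof.* The argument is in the spirit of those for products of projections (Amemiya and Ando, 1965). Let $\bar h$ be a cluster point. Choose $\tau>0$ such that each $|\langle a_i,\bar h\rangle|$ is either zero or at least $2\tau$. If $\|h_{n+1}-\bar h\|\le\tau$, then
$$\|h_n-\bar h\|\le\|h_{n+1}-\bar h\|+\varepsilon_n/\tau.$$
When $a_{i_n}\perp\bar h$, this follows from the second part of (3). Otherwise $|\langle a_{i_n},h_{n+1}\rangle|\ge\tau$, and it follows from the first part.

Take any $n$ with $\sum_{l\ge n}\varepsilon_l\le\tau^2/2$. Apply the inequality downward from a later index $\ell$ with $\|h_\ell-\bar h\|\le\tau/2$. Letting $h_\ell\to\bar h$ along a subsequence gives $\|h_n-\bar h\|\le\tau^{-1}\sum_{l\ge n}\varepsilon_l$, which tends to zero. ∎

Because $0\notin S$, the limit satisfies $\|\bar h\|\ge\|h_0\|=\|w_0\|>0$. The $a_i$ span $X$ and $\sum_i\nu_i\langle a_i,\bar h\rangle=0$, so $\langle a_i,\bar h\rangle>0$ for some $i$. By Claims 1 and 2, there is a subsequence along which $i_n=i$ and $\langle a_i,z_{n+1}\rangle$ converges to some $s$. Along it,
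$$h_{n+1}-h_n=\big[\psi_i(\langle a_i,z_{n+1}+h_{n+1}\rangle)-\psi_i(\langle a_i,z_{n+1}\rangle)\big]a_i.$$
Passing to the limit gives $\psi_i(s+\langle a_i,\bar h\rangle)=\psi_i(s)$. The left-hand side is positive, because either $i$ is artificial or $s\ge-b_i$. This contradicts admissibility and proves the lemma. ∎

**Proof of Proposition 1.** We induct on $\dim X$, the case of dimension zero being trivial. Discard the indices with $a_i=0$. Replacing $(a_i,\psi_i)$ by $(a_i/\beta,\ \beta\psi_i(\beta\,\cdot))$ with $\beta=\pm\|a_i\|$ preserves $T_i$, the hypotheses and the conclusion. We may therefore assume that $\|a_i\|=1$ and $\psi_i(0)\ge0$.

Suppose first that $\psi_i(0)=0$ for all $i$. Let $w$ be a point of $S$ of least norm. Applying (3) with $z=0$ gives
$$0\ge\|w\|^2-\|T_iw\|^2\ge|\langle a_i,w\rangle|\,|\psi_i(\langle a_i,w\rangle)|.$$
Hence $\psi_i(\langle a_i,w\rangle)=0$ for all $i$, as required.

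Otherwise, the vectors with $\psi_i(0)>0$ satisfy a linear relation with positive coefficients. Choose a minimal nonempty subfamily $J$ of them with such a relation $\nu$. Every proper subfamily of $J$ is independent. Indeed, if one satisfied a nontrivial relation, adding a suitable multiple of it to $\nu$ would give a nonzero, nonnegative relation with smaller support.

Let $W=\operatorname{span}\{a_j:j\in J\}$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. For $w\in S$, the slice $\{v\in W:\Pi w+v\in S\}$ is nonempty, closed and invariant under $(T_j)_{j\in J}$. By Lemma 3 it contains $0$. Thus $\Pi S\subset S$.

It follows that $S\cap W^\perp$ is nonempty, closed and invariant under the maps
$$w\mapsto\Pi T_iw=w-\psi_i(\langle\Pi a_i,w\rangle)\,\Pi a_i,\qquad w\in W^\perp.$$
Moreover, $\|\Pi a_i\|\le1$ and $\sum_i\lambda_i\psi_i(0)\Pi a_i=0$. The induction hypothesis in $W^\perp$ gives the required point, since $\langle\Pi a_i,w\rangle=\langle a_i,w\rangle$ there. ∎

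### C. Constant Learning Rate with Single Observations

**Proof of Theorem 1.** We first verify the hypothesis of Lemma 2.

In case (a), $G=I$. In case (b), the difference quotients in Lemma 1 are the constants $f_j''\ge0$, so $G$ is independent of $(\omega^t,\mu)$. Given the matchings, the $H_l$ are i.i.d. with $0\preceq H_l\preceq LI$. If $\bar H$ denotes their conditional mean, then (2) gives
$$\bar G:=\mathbb E\,G=\mathbb E\sum_{l=0}^{B-1}(I-\gamma\bar H)^l.$$
In both cases $\|G\|\le B$, and $\bar G$ is symmetric with $\bar G\succeq\sum_{l=0}^{B-1}(1-l\gamma L)I\succeq\frac34BI$.

Put
$$\Phi_t=\langle\omega^t-\omega^*,\bar G^{-1}(\omega^t-\omega^*)\rangle,\qquad D_t=\langle\nabla F(\omega^t),\omega^t-\omega^*\rangle.$$
Convexity and smoothness give $\|g_i(\omega)-g_i(\omega^*)\|^2\le L\langle g_i(\omega)-g_i(\omega^*),\omega-\omega^*\rangle$. Hence $\mathbb E[\|\mu\|^2\mid\omega^t]\le\frac cd(2\sigma^2+2LD_t)$, where $\sigma=\max_i\|g_i(\omega^*)\|$. Using $\eta L\le\frac12$, we obtain
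$$\mathbb E[\Phi_{t+1}\mid\omega^t]\le\Phi_t-\frac{2\gamma c}{d}D_t+\frac{4B\gamma^2c}{3d}(2\sigma^2+2LD_t)\le\Phi_t-\frac{2\gamma c}{3d}\big(D_t-4\eta\sigma^2\big).$$
Summing over $t$ shows that $\liminf_t\mathbb E D_t\le4\eta\sigma^2$. Since $D_t\ge F(\omega^t)-F(\omega^*)\ge0$, Fatou's lemma gives $\liminf_tF(\omega^t)<\infty$ almost surely. A convex function on $\mathbb R^d$ with a unique minimizer has compact sublevel sets, so Lemma 2 applies. We work on the event that it provides.

Fix the matchings, and in each sub-block use one fixed observation for all $B$ inner steps. Then $G$ equals a fixed symmetric block diagonal matrix $G_0$ with $I\preceq G_0\preceq BI$. Call a set $\mathcal C$ of $c$ coordinates *good* if $I_{\mathcal C}$ commutes with $G_0$. In case (a) every such set is good, and in case (b) every union of sub-blocks of total size $c$ is good. In both cases the good sets cover all coordinates.

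Let $F_\lambda$ have a unique minimizer, and let $\hat\omega$ minimize $F_\lambda$ over $\Lambda$. Fix a good set $\mathcal C$, and let $p$ minimize $F_\lambda$ over the affine space $Y=\hat\omega+\mathbb R^{\mathcal C}$. Parametrize $Y$ by $\omega=p+G_0^{1/2}w$ with $w\in\mathbb R^{\mathcal C}$. In this parametrization, the iteration with coordinates $\mathcal C$ and $\mathcal D=\{i\}$ is the map $T_i$ of Appendix B, with
$$\beta_i=\sqrt B\,\|x_i\|,\qquad a_i=\beta_i^{-1}I_{\mathcal C}G_0^{1/2}x_i^T,\qquad\psi_i(s)=\gamma\beta_if_i'(x_ip+\beta_is).$$
We have $\|a_i\|\le1$. The function $\psi_i$ is $B\gamma L$-Lipschitz, so it is admissible by Assumption 2. The sum $\sum_i\lambda_i\psi_i(\langle a_i,w\rangle)a_i$ is $\gamma$ times the gradient of $F_\lambda$ with respect to $w$, and it vanishes at $w=0$.

Apply Proposition 1 to $\Lambda\cap Y$. This set contains a point where that gradient vanishes, which is a minimizer of $F_\lambda$ over $Y$. By its choice, $\hat\omega$ is then also a minimizer over $Y$, so $I_{\mathcal C}\nabla F_\lambda(\hat\omega)=0$. Since the good sets cover all coordinates, $\nabla F_\lambda(\hat\omega)=0$. Equal weights give $\omega^*\in\Lambda$. ∎

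**Proof of Corollary 1.** Take $f_i(s)=(s-y_i)^2/(2\|x_i\|^2)$, $L=B=1$, $c=d$ and $\gamma=\alpha$. The preceding proof is unchanged if the weights $1/N$ in $F$ are replaced by the sampling probabilities. The weights $\lambda_i=\|x_i\|^2$ give the least squares solution.

Now let $z$ lie in a bounded open cell, with residuals $r_i=x_iz-y_i\ne0$. No nonzero $h$ satisfies $r_ix_ih\ge0$ for all $i$. Stiemke's lemma states that, for any matrix $A$, either $Ah\ge0$ and $Ah\ne0$ for some $h$, or $A^T\nu=0$ for some strictly positive $\nu$. Hence $\sum_i\nu_ir_ix_i=0$ with all $\nu_i>0$. So $z$ is the unique minimizer of $F_\lambda$ for $\lambda_i=\nu_i\|x_i\|^2$. ∎

### D. Counter Example above the Threshold

**Proof of Theorem 2.** Let $d$ be a power of two, $P=1$, $Q=d$ and $\gamma=\alpha/B$. Take the rows of an orthogonal matrix with entries $\pm d^{-1/2}$. Use each row twice, with the losses $\frac12(s-1)^2$ and $\frac12(s+1)^2$. Then $L=1$, $\omega^*=0$ and $F(\omega)-F(\omega^*)=\|\omega\|^2/(2d)$.

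Every $H_l$ equals $I/d$, so $\gamma G=\alpha_dI$ with
$$\alpha_d=d\big(1-(1-\gamma/d)^B\big)\le\alpha.$$
Since $\alpha_d\to\alpha$ as $d\to\infty$, we can fix $d$ with $\alpha_d>1/2$.

In the orthonormal basis of rows, an iteration replaces one coordinate $u$ by $(1-\alpha_d)u\pm\alpha_d$ and leaves the others unchanged. Thus $|u|\le1$ always, and $|u|\ge2\alpha_d-1$ from its first update onward. Almost surely every coordinate is updated, so the floor is at least $(2\alpha_d-1)^2/2$. ∎

### E. Constant Learning Rate with Minibatches

**Proof of Theorem 3.** Write $w=\omega-\omega^*$ and $A(w)=\sigma+L\|w\|$, so that $\|\mu\|\le A(w)$. The hypothesis gives $Nd\,\eta L\le1/8$. By Lemma 1, a step has length at most $2\eta A(w)$, and the next iterate $w^+$ satisfies
$$\mathbb E[\|w^+\|^2\mid w]\le\Big(1-\frac{2\eta c\xi}{d}\Big)\|w\|^2+6\eta^2A(w)^2\le\Big(1-\frac{\eta c\xi}{2d}\Big)\|w\|^2+12\eta^2\sigma^2.$$
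The second moments are therefore bounded, and Lemma 2 applies by Fatou's lemma.

Let $\omega^*+w_0$ be a point of $\Lambda$ nearest to $\omega^*$. From it, perform $K=Nd$ iterations, with arbitrary inner draws. Let $(\mathcal D,\mathcal C)$ run through all pairs formed by the $N$ cyclic shifts of $\{1,\dots,m\}$ and the $d$ cyclic shifts of $\{1,\dots,c\}$. Evaluated at a common point, the resulting vectors $\mu$ sum to $Nc\nabla F$.

Denote the iterates by $w_n$. For $n\le K$ we have $A(w_n)\le(1+2\eta L)^nA(w_0)\le2A(w_0)$, and so $\|w_n-w_0\|\le4n\eta A(w_0)$. In step $n$, replacing $w_n$ by $w_0$ in $\mu$ and dropping $R$ costs at most $(4n+2)\eta^2LA(w_0)$. Summing over $0\le n<K$ gives
$$\|w_K-w_0+\eta Nc\nabla F(\omega^*+w_0)\|\le2K^2\eta^2LA(w_0).$$
A gradient step of size $\eta Nc\le1/L$ contracts the distance to $\omega^*$ by the factor $1-\eta Nc\xi$. Since $2K^2\eta^2L^2\le\eta Nc\xi/2$, we get
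$$\|w_K\|\le\big(1-\tfrac12\eta Nc\xi\big)\|w_0\|+2K^2\eta^2L\sigma.$$
Invariance of $\Lambda$ gives $\|w_K\|\ge\|w_0\|$. Hence $\|w_0\|\le4Nd^2L\sigma\eta/(c\xi)$. The floor is at most $\frac L2\|w_0\|^2$, which is the stated bound. ∎

### F. Counter Example with Minibatches

**Proof of Theorem 4.** Put $\theta=\eta/100$, $\delta=\theta/34$ and $\omega^*=(0,1)^T$. Let $\chi(s)=-\theta+s+3\max\{s,0\}$. The six observations are as follows.

| $i$ | $x_i$ | $f_i'(x_i\omega^*+s)$ |
|---|---|---|
| 1 | $(1,2\theta)$ | $1+s$ |
| 2 | $(-1,2\theta)$ | $1+s$ |
| 3, 4 | $(1,1)$ | $\chi(s)$ |
| 5, 6 | $(-1,1)$ | $\chi(s)$ |

The gradients at $\omega^*$ sum to zero and have norm at most $2$. The slopes of $\chi$ are $1$ and $4$. So $L=8$ is valid, and observations 3–6 alone make $F$ strongly convex with $\xi=2/3$.

Write $w=\omega-\omega^*=(u,v)$, which is initially $(0,-1)$. A minibatch omits one observation. Let $(U,V)$ be the sum of the other five gradients. The sub-blocks are single coordinates, so $R$ in Lemma 1 is diagonal with $\|R\|\le8\eta$. Whatever the inner draws,
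$$u^+=u-\beta_1U,\qquad v^+=v-\beta_2V,\qquad\beta_1,\beta_2\in[\eta/6,\eta/4].$$

Let $v\le0$. Observations 1 and 2 contribute $2\theta(1\pm u+2\theta v)$ to $V$. Two of the others each contribute $\chi(v+|u|)\ge-\theta+4|u|+4v$. The remaining two each contribute $\chi(v-|u|)\ge-\theta-|u|+4v$. Adding five of these terms gives
$$V\ge-2\theta+2|u|+17v\quad\text{for every minibatch},\tag{6}$$
$$V\ge\theta+17v\quad\text{if one of observations 3–6 is omitted}.\tag{7}$$
If observation 1 or 2 is omitted, then $U=\pm(1\pm u+2\theta v)+2\big(\chi(v+u)-\chi(v-u)\big)$, and so
$$|U|\ge1-17|u|-2\theta|v|.\tag{8}$$

The next claim says that, close to the minimizer, any step that raises $v$ is undone by the following step.

**Claim 4.** *If $v_t\le-\delta$, then either $v_{t+1}\le-\delta$, or both $v_{t+1}\le-\delta/2$ and $v_{t+2}\le-\delta$.*

*Proof.* If $v_t\le-2\delta$, then (6) gives $V\ge-51|v_t|$. Hence $v_{t+1}\le v_t/2\le-\delta$.

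Now let $-2\delta<v_t\le-\delta$, so that $17v_t>-\theta$. If $V\ge0$, we are done. Otherwise (7) shows that observation 1 or 2 is omitted, and (6) gives $|u_t|<3\theta/2$ and $V\ge-3\theta$. Therefore
$$v_t<v_{t+1}\le v_t+\tfrac34\eta\theta\le-\delta/2.$$
By (8), $|U|\ge0.9$, so $|u_{t+1}|\ge0.15\eta-1.5\theta=13.5\theta$. At the next step, (6) gives $V\ge24\theta$ for every minibatch. Thus $v_{t+2}\le v_{t+1}-4\eta\theta<v_t\le-\delta$. ∎

By induction, $v_t\le-\delta/2=-\eta/6800$ for all $t$. Strong convexity gives $F(\omega^t)-F(\omega^*)\ge v_t^2/3$, which is the lower bound.

It remains to bound the iterates. For each minibatch, $g=(U,V)$ is a $40$-Lipschitz function of $w$ with $\|g(0)\|\le2$. Every minibatch contains the rows $(1,1)$ and $(-1,1)$, so $\langle g(w)-g(0),w\rangle\ge2\|w\|^2$. For $\|w\|\ge2$, it follows that $\langle g,w\rangle\ge\|w\|^2$ and $\|g\|\le41\|w\|$.

Put $h=\eta/5\le1/5000$. Then $w^+=w-h(I-R)g$ with $\|R\|\le40h$. Hence, for $\|w\|\ge2$,
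$$\|w^+\|^2\le(1-2h+5000h^2)\|w\|^2\le\|w\|^2.$$
For $\|w\|\le2$, the step has length less than $1$. Therefore $\|\omega^t-\omega^*\|\le3$ for all $t$. ∎
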